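# Test, Roll & Repeat: The Cost of Learning the Profit-Maximizing Test Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

A test & roll experiment compares two treatments on part of a population and gives the winner to everyone else. Feit and Berman (2019) derive the profit-maximizing test size from a normal prior fitted to past experiments. We ask how well a firm can do when the shape of the prior is unknown and it must pay for the past experiments itself.

The firm runs $J$ campaigns, each with population $N$. Responses are normal with known variance, test sizes are real numbers, and each campaign has its own unknown baseline. Treatment effects are independent draws from an unknown symmetric prior with a known bound. In units set by that bound and the noise, and for $N$ above an absolute constant, we prove that the minimax total loss relative to a firm that knows the prior is

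$$\min\{(NJ)^{2/3},\,N\}+N^{2/3}J^{4/9}+\sqrt{NJ},$$

up to logarithmic factors. The lower bound allows unequal test groups and full use of roll-stage data.

Up to logarithmic factors, $\sqrt N$ campaigns are therefore necessary and sufficient to bring the worst-case loss per campaign down to $\sqrt N$, the order of Feit and Berman's regret bound. The exponent $4/9$ reflects the cost of running deliberately oversized tests. By contrast, the normal formula can lose order $N^{3/4}$ in every campaign, even when it is given the true prior variance.

## 1 Introduction

A firm that tests one email subject line or web page usually goes on to test many more. Each test decides which treatment the current customers receive. It also adds to the firm's knowledge of how large treatment effects tend to be, and this knowledge determines how large the next test should be.

Feit and Berman (2019) solve the sizing problem for a single campaign. With $N$ customers, response variance $s^2$, and independent $\mathcal N(\mu,\sigma^2)$ priors on the two mean responses, the best size for each test group is

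$$\sqrt{\frac N4\Big(\frac s\sigma\Big)^2+\frac9{16}\Big(\frac s\sigma\Big)^4}-\frac34\Big(\frac s\sigma\Big)^2\;\le\;\frac{s\sqrt N}{2\sigma}.\tag{1}$$

The resulting regret against perfect information is $O(s\sqrt N)$. They estimate $\sigma$ from earlier experiments and propose building a catalog of priors for different settings. There are three obstacles to turning this proposal into a guarantee.

First, the variance of the prior does not determine the best test size. Large effects make testing expensive, while borderline effects make additional testing useful. A normal prior ties the two together, but the fat tails and null effects found in A/B testing programs do not (Azevedo et al. 2020, Berman and Van den Bulte 2022).

Second, the effects that matter can be rare. A catalog of moderate size may contain none of them.

Third, a catalog of profit-maximizing tests is noisy exactly where precision is needed. Such tests are too small to separate a borderline effect from a null one, and larger tests lose profit.

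In Section 2 we combine sizing and learning into one decision problem, with normal responses and an unknown bounded symmetric prior. Section 3 gives its minimax cost jointly in the population size and the number of campaigns, up to logarithmic factors, and describes the priors that force this cost. Section 4 presents a policy that attains it. Section 5 places two of Feit and Berman's applications within the resulting regimes, and Section 6 discusses limitations. The Appendix contains the formal propositions and their proofs.

## 2 The Repeated Test & Roll Decision Problem

A firm runs campaigns $j=1,\dots,J$ in sequence. In campaign $j$, the two treatments have mean profit per customer

$$m_{1j}=b_j+\Delta_j/2,\qquad m_{2j}=b_j-\Delta_j/2.$$

The baselines $b_j$ are arbitrary unknown constants. They play the role of the experiment-level means in Feit and Berman's website application. The effects $\Delta_j$ are independent draws from an unknown prior $G$, which is symmetric about zero and supported on a known interval $[-\bar\Delta,\bar\Delta]$.

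As in (1), group sizes are real numbers. The cumulative profit from each treatment is a Brownian motion indexed by the number of customers treated, with drift equal to the treatment's mean and known variance rate $s^2$. The noise is independent across treatments and campaigns, and independent of the effects.

We count customers in blocks of $4s^2/\bar\Delta^2$ and profit in units of $4s^2/\bar\Delta$. This makes $s=1/2$ and $\bar\Delta=1$. From here on, $N$ is the population of a campaign in these units.

Before each campaign, a *policy* chooses the sizes of the two test groups. After the test, it gives one treatment to all remaining customers. Both choices may be randomized and may use everything observed so far, including the roll stages of earlier campaigns. We write $n\in[0,N]$ for the *total* size of a test.

In a balanced test, the difference in sample means is $\mathcal N(\Delta,1/n)$. Rolling out the winner yields an expected gain over random assignment of

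$$\Pi_G(n)=(N-n)V_G(n),\qquad V_G(n)=E_G\big[\Delta\big(\Phi(\Delta\sqrt n)-\tfrac12\big)\big],\tag{2}$$

where $\Phi$ and $\phi$ denote the standard normal distribution function and density. No other test & roll of total size $n$ does better (Proposition A.1). A firm that knows $G$ therefore uses the maximizer $n^*$ of (2). The loss from using size $n$ instead is

$$\ell_G(n)=\Pi_G(n^*)-\Pi_G(n).$$

The *cost* of a policy is the expected total profit of the informed firm minus that of the policy. Its *worst-case cost* is the supremum over $G$ and the baselines. We study $R(N,J)$, the infimum of the worst-case cost over all policies.

With a known prior, the two-stage problem is also studied by Cheng et al. (2003) and Stallard et al. (2017). For one campaign without a prior, the minimax regret has order $N^{2/3}$ (see Perchet et al. 2016), and repeating that design gives $R(N,J)=O(JN^{2/3})$. Kawato and Sakaguchi (2026) show that the admissible sizes for a balanced pick-the-winner test are $(0,N/3]$. Hsu et al. (2019) and Boutilier et al. (2020) tune bandit policies using problem instances sampled from the prior. The concavity of (2), which we use below, appears in Boutilier et al. and in Kawato and Sakaguchi.

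The closest work is You (2026), who designs a new experiment from $J$ earlier studies by nonparametric empirical Bayes. For priors with bounded support, the regret for that experiment is $O(J^{-1/2+\epsilon})$, or $O(J^{-1+\epsilon})$ under further smoothness and curvature conditions. Relatedly, Faridani (2026) estimates how much power a literature would gain from larger samples. These analyses take the earlier studies as given and hold the design problem fixed as $J$ grows. We let the firm choose and pay for the earlier studies, and we determine the dependence on $N$ and $J$ together.

## 3 Test & Roll with Unknown Symmetric Priors

Define

$$T=T(N,J)=\min\{(NJ)^{2/3},N\}+N^{2/3}J^{4/9}+\sqrt{NJ}.$$

Our main result (Corollary B.5 and Proposition C.4) is that there are absolute constants $c,C,N_0>0$ such that, in the model of Section 2, for all $N\ge N_0$ and $J\ge1$,

$$\boxed{\;\frac{c\,T(N,J)}{(\log N)^{1/4}}\;\le\;R(N,J)\;\le\;C\,T(N,J)\,\log^C(NJ).\;}\tag{3}$$

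The logarithm on the left can be dropped unless $J$ is within a polylogarithmic factor of $N^3$. Table 1 lists the four regimes. In the second, additional campaigns leave the total cost unchanged up to logarithmic factors.

**Table 1.** Minimax cost of not knowing the prior, up to logarithmic factors.

| Number of campaigns | Total cost | Source of difficulty |
|---|---|---|
| $J\le N^{1/2}$ | $(NJ)^{2/3}$ | Large effects too rare to be seen |
| $N^{1/2}\le J\le N^{3/4}$ | $N$ | The same, in the first $\sqrt N$ campaigns |
| $N^{3/4}\le J\le N^3$ | $N^{2/3}J^{4/9}$ | Borderline effects hidden among null effects |
| $J\ge N^3$ | $\sqrt{NJ}$ | Effects too small for any one test to resolve |

### 3.1 Rare large effects

Suppose every effect seen so far has been of order $(NJ)^{-1/3}$. Such effects call for a test of size at least of order $(NJ)^{2/3}$. Yet if about one campaign in $J$ has a large effect, that test is too expensive on average, and the firm has too little history to rule this out (Proposition B.2).

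For $J\le\sqrt N$, the worst-case cost per campaign is consequently at least of order

$$\sqrt N\,\big(\sqrt N/J\big)^{1/3}.$$

Combined with the upper bound, this identifies $\sqrt N$, up to logarithmic factors, as the number of campaigns needed to reduce the cost per campaign to $\sqrt N$ (Corollary C.5).

### 3.2 Null effects

The exponent $4/9$ has the following explanation, which Proposition B.3 makes rigorous. Suppose half of all effects are large, a small share of order $\rho$ are borderline, and the rest are zero. The borderline effects have size $n_0^{-1/2}$, where $n_0=(N\rho)^{2/3}$ is approximately the best test size.

A test of size near $n_0$ cannot tell a borderline effect from a null one. After $J$ such tests, the firm knows $\rho$ only to a relative error of $1/(\rho\sqrt J)$. Profit is locally quadratic in the test size, so this error costs $n_0/\rho^2$ in total.

An oversized test can classify an effect, but it meets a borderline one only with probability of order $\rho$. Improving the estimate takes about $\rho J$ oversized tests, which together cost at least of order $n_0\rho J$. At $\rho=J^{-1/3}$, both options cost $N^{2/3}J^{4/9}$.

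Taking $\rho=J^{-1/2}$ instead shows that oversizing is unavoidable. For $\sqrt N\le J\le N^2/(16\log N)^3$, consider any policy with worst-case cost below $c(NJ)^{2/3}$. Under this prior and some baselines, it must run more than $\sqrt J$ tests, in expectation, that exceed twice the best size.

### 3.3 Fitted normal priors

Suppose $|\Delta|$ equals $1$ or $N^{-1/4}$ with equal probability. Given the true variance $2\sigma^2=E[\Delta^2]$, formula (1) recommends a total test size of at most $\sqrt N$. This loses order $N^{3/4}$ in every campaign (Proposition A.3), which is worse than the prior-free design of size $N^{2/3}$. Estimating the variance more precisely cannot remove the loss.

## 4 Test & Roll with Learned Test Sizes

Our policy searches directly for $n^*$. Dropping the subscript $G$, write

$$g(n)=n\Pi'(n)=B(n)-A(n),\qquad A(n)=nV(n),\qquad B(n)=n(N-n)V'(n).\tag{4}$$

Here $A$ is the cost of a proportional increase in the test size and $B$ is its benefit. For every nondegenerate prior (Proposition A.2),

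$$\ell(n)\le g(n)^2/A(n).\tag{5}$$

The number of campaigns needed to find the sign of $g(n)$ scales as $1/g(n)^2$, while (5) bounds the loss in each by a multiple of $g(n)^2$. A long search at a nearly optimal size is therefore affordable.

The policy starts with a large test, shrinks it in small steps until it becomes too small, and then bisects. At each candidate size $n$, it proceeds as follows.

1. It runs tests of size $n$ until it knows $A(n)$ within a factor of two.
2. If the horizon is long, it spends a fixed budget on oversized tests and checks whether they settle the sign of $g(n)$.
3. If the sign is still unknown, it runs tests of size $n$ until the sign is settled.

The oversized tests have random sizes on a doubling grid that extends to the whole population, with each size half as likely as the one before. Their expected size exceeds $n$ only by a polylogarithmic factor. Yet they remove almost all the noise that null effects contribute to the estimate of $B$ (Proposition C.3).

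Several ingredients are established tools. We use bisection with sequential sign tests (see Frazier et al. 2019), Fourier kernels (Stefanski and Carroll 1990), randomized telescoping sums (Rhee and Glynn 2015), and the median of means (Nemirovski and Yudin 1983). The lower bounds use Le Cam's two-point method (see Tsybakov 2009). Jamieson et al. (2016) study a related penalty for detecting a rare mixture component with small samples.

## 5 Applications

Table 2 converts the two symmetric applications of Feit and Berman into our units. The bounds $\bar\Delta$ are our choices. For websites, we use the upper end of the range of effects that they report. For display advertising, we use about three standard deviations of the effect under their fitted prior.

**Table 2.** Regime boundaries in two applications.

| Application | Customers | $s$ | $\bar\Delta$ | $N$ (blocks) | $N^{1/2}$ | $N^{3/4}$ | Past tests |
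|---|---|---|---|---|---|---|---|
| Website | 100,000 | 0.466 | 0.16 | 2,947 | 54 | 400 | 2,101 |
| Display advertising | 1,000,000 | 103.77 | 20 | 9,287 | 96 | 946 | 5 |

The boundaries ignore constants and logarithms, so they are only indicative. They suggest that the first three regimes all occur at realistic program sizes. A program as short as the advertising history falls in the first, and one as long as the website history falls in the third.

## 6 Discussion

Profit-maximizing test sizes can be learned without assuming a normal prior, and (3) gives the worst-case price of doing so. The price grows polynomially with the population. In long programs, keeping it low requires some tests that are too large for the campaign at hand, because their results improve the sizing of later campaigns.

These are worst-case results, and a firm whose effects really are normal may do much better with (1). Our policy is built to attain the rate, and we have not optimized its constants or logarithmic factors. Our proofs of the last two terms of the lower bound use the unknown baselines, which prevent the roll stage from revealing the effect on its own. We do not treat whole-number test sizes, asymmetric priors, or more than two treatments.

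# Appendix

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $N\ge N_0$ for a sufficiently large absolute constant $N_0$. We specify a symmetric prior by the law of $|\Delta|$. We exclude the prior concentrated at zero, under which every policy has cost zero.

## A Single-Campaign Derivations

**Proposition A.1 (Expected gain).** *If a policy uses total test sizes $n_1,\dots,n_J$, its cost is at least $E\sum_j\ell_G(n_j)$. Equality holds if every test is balanced and its winner is rolled out.*

*Proof.* Condition on the past and on the policy's randomization. The current effect still has law $G$. Let the group sizes be $k_1,k_2$, with sum $n$. Since $E\Delta=0$, the test stage has expected profit $nb$. If $n=0$, the expected gain is zero.

Otherwise, reveal $b$ to the firm and let $S_1,S_2$ be the total profits of the two groups. The statistic

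$$X=\tfrac2n\big[(S_1-k_1b)-(S_2-k_2b)\big]\sim\mathcal N(\Delta,1/n)$$

is sufficient for $\Delta$. By symmetry of $G$, the posterior mean of $\Delta$ has the sign of $X$. The best roll decision therefore gains $(N-n)E[\Delta\operatorname{sign}X]/2=\Pi_G(n)$. When $k_1=k_2$, $X$ is the difference in sample means and does not require $b$. ∎

Let $Q(n)=E[\Delta^2\phi(\Delta\sqrt n)]$, which decreases in $n$. Differentiating (2) gives

$$V'(n)=\frac{Q(n)}{2\sqrt n},\qquad B(n)=\tfrac12(N-n)\sqrt n\,Q(n).$$

Also $0<A(n)\le n/2$ for $n>0$.

**Proposition A.2 (Loss from a mis-sized test).** *The gain $\Pi$ is strictly concave and $1<n^*\le N/3$. For $0<n<N$:*

1. $\ell(n)\le g(n)^2/A(n)$.
2. $\ell(\nu)\le\ell(n)+(\nu-n)A(n)/n$ *for* $n\le\nu\le N$.
3. $\ell(n)\le N/\sqrt n$ *if* $n\le n^*$.

*Proof.* The derivative $\Pi'=(N-n)V'-V$ is strictly decreasing. At $n=1$,

$$A\le\phi(0)E\Delta^2<\tfrac12(N-1)\phi(1)E\Delta^2\le B.$$

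Since $\Phi(t)-\frac12\ge t\phi(t)$ for $t\ge0$, we have $A\ge n^{3/2}Q$. The right side equals $B$ at $n=N/3$. This locates $n^*$.

For item 1, fix $A=A(n)$ and $B=B(n)$. Monotonicity of $Q$ and $V$ gives $\Pi'(\nu)\le B/\sqrt{n\nu}-A/n$ for $\nu\ge n$, and the reverse inequality for $\nu\le n$. Integrating, with $x=\sqrt{\nu/n}$,

$$\Pi(\nu)-\Pi(n)\le2B(x-1)-A(x^2-1)\le(B-A)^2/A.$$

Item 2 follows from $\Pi(\nu)\ge(N-\nu)V(n)$. For item 3,

$$\ell(n)\le N\big(V(n^*)-V(n)\big)\le N\,E\big[|\Delta|\Phi(-|\Delta|\sqrt n)\big]\le N/\sqrt n.\qquad∎$$

**Proposition A.3 (Normal formula).** *Let $|\Delta|$ equal $1$ or $N^{-1/4}$ with equal probability. The test given by (1) with $2\sigma^2=E\Delta^2$ has loss at least $cN^{3/4}$.*

*Proof.* Here $\sigma\ge1/2=s$, so the total size is $n\le\sqrt N$. Hence

$$\Pi(n)\le N/4+N^{3/4}/4-\Phi(-1)N^{3/4}/2.$$

At size $\nu=N^{2/3}$, every effect has $|\Delta|\sqrt\nu\ge N^{1/12}$. Thus $\Pi(\nu)=N/4+N^{3/4}/4-O(N^{2/3})$. ∎

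## B Lower Bound Derivations

For priors $G_0,G_1$ with losses $\ell_0,\ell_1$, define

$$\kappa(n)=\mathrm{KL}\Big(G_0*\mathcal N\big(0,\tfrac1{4n}\big)\,\Big\|\,G_1*\mathcal N\big(0,\tfrac1{4n}\big)\Big),$$

with $\kappa(0)=0$ and $\kappa(\infty)=\mathrm{KL}(G_0\|G_1)$. By data processing, $\kappa$ is nondecreasing.

**Proposition B.1 (Two priors).** *Suppose $\kappa(\infty)<\infty$ and $\ell_0(n)+\ell_1(n)\ge\varepsilon$ for all $n$. Draw the baselines independently and uniformly from $[-\omega,\omega]$, where $\omega=1+4J\kappa(\infty)$. Any policy with $E_0\sum_j\kappa(n_j)\le1/8$ has worst-case cost at least $J\varepsilon/4$.*

*Proof.* Condition on the past and on the policy's randomization, and consider a campaign with test size $n$. For $a\in\{1,2\}$, let $p_i^a$ be the density of its data under $G_i$ if treatment $a$ is always rolled out.

The actual data have density $p_i^a$ on the event that the test leads to choice $a$. Write the divergence as the integral of the nonnegative function $p_0\log(p_0/p_1)-p_0+p_1$. Extending each integral from that event to the whole space bounds the campaign's divergence by $\sum_a\mathrm{KL}(p_0^a\|p_1^a)$.

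Fix $a$. The other treatment is observed on at most $n$ customers. The data can therefore be simulated, without knowing the prior, from the exact mean $m_a$ and one observation of $\Delta$ with independent $\mathcal N(0,1/(4n))$ noise.

For every $\Delta$, the event $|m_a|\le\omega-\frac12$ has probability $1-1/(2\omega)$. On this event, $m_a$ is uniform and independent of $\Delta$, so the conditional divergence is $\kappa(n)$. On its complement, $\Delta$ still has law $G_i$, so the conditional divergence is at most $\kappa(\infty)$. Thus $\mathrm{KL}(p_0^a\|p_1^a)\le\kappa(n)+\kappa(\infty)/(2\omega)$.

By the chain rule, the laws $P_0,P_1$ of the whole history satisfy

$$\mathrm{KL}(P_0\|P_1)\le2E_0\sum_j\kappa(n_j)+J\kappa(\infty)/\omega\le\tfrac12.$$

Pinsker's inequality gives $\int\min(dP_0,dP_1)\ge\frac12$. Hence $E_0\ell_0(n_j)+E_1\ell_1(n_j)\ge\varepsilon/2$ for each $j$. Sum over $j$, apply Proposition A.1, and bound the average over priors and baselines by the supremum. ∎

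We use the following estimate twice. Suppose $G_1(\{0\})\ge\frac14$ and $G_0-G_1=\theta(H-H')$, where $H,H'$ are distributions on $[-x/\sqrt n,x/\sqrt n]$. Then

$$\kappa(n)\le8e^{4x^2}\theta^2.\tag{6}$$

To see this, let $q$ be the $\mathcal N(0,1/(4n))$ density. Bounding KL by the $\chi^2$ divergence gives $\kappa(n)\le4\theta^2\int\big[(H*q)^2+(H'*q)^2\big]/q$. Now apply Jensen's inequality and $\int q(y-d)^2/q(y)\,dy=e^{4nd^2}$.

**Proposition B.2 (Rare large effects).** $R(N,J)\ge c\min\{(NJ)^{2/3},N\}$.

*Proof.* Every campaign has nonnegative expected cost, so it suffices to treat $J\le\sqrt N$. Set

$$\bar n=(NJ)^{2/3}\le N,\qquad \gamma=\frac1{12800},\qquad \delta=\frac{\gamma}{\sqrt{\bar n}},\qquad p=\frac1{16J}.$$

Note that $N\delta=\gamma\bar n/J$. Under $G_0$, let $|\Delta|=\delta$. Under $G_1$, let $|\Delta|=1$ with probability $p$ and $|\Delta|=\delta$ otherwise. Then $J\kappa(\infty)=-J\log(1-p)\le1/8$.

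If $n\le\bar n/100$, then

$$\Pi_0(n)\le\frac{\phi(0)}{10}N\delta\gamma\le0.04N\delta\gamma,\qquad \Pi_0(\bar n/2)\ge\frac{\phi(1)}{2\sqrt2}N\delta\gamma\ge0.08N\delta\gamma.$$

So $\ell_0(n)\ge c\bar n/J$.

If $n\ge\bar n/100$, then

$$\Pi_1(n)\le\frac{N\delta}2+\frac p2\Big(N-\frac{\bar n}{100}\Big),\qquad \Pi_1\Big(\frac{\bar n}{200}\Big)\ge\frac p2\Big(N-\frac{\bar n}{200}\Big)-pN\Phi\big(-\sqrt{\bar n/200}\big).$$

Since $\bar n\ge N^{2/3}$ and $N$ is large, $N\Phi(-\sqrt{\bar n/200})\le\bar n/800$. Hence $\ell_1(n)\ge p\bar n/800-N\delta/2=\gamma\bar n/(2J)$.

Apply Proposition B.1 with $\varepsilon=c\bar n/J$. ∎

**Proposition B.3 (Null effects).** *Let $J^{-1/2}\le\rho\le1/20$, and suppose $n_0=(N\rho)^{2/3}\ge16\log N$. Put $\lambda_0=1/(2\phi(1))$. Under $G_0$, let $|\Delta|$ equal $1$ with probability $\frac12$, $n_0^{-1/2}$ with probability $\lambda_0\rho$, and $0$ otherwise. Then the best size under $G_0$ is at most $\frac32n_0$, and every policy satisfies at least one of the following:*

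1. *Its worst-case cost is at least $cn_0/\rho^2$.*
2. *Under $G_0$ and some baselines, it runs more than $\rho J$ tests larger than $3n_0$ in expectation, and its cost is at least $cn_0\rho J$.*

*Proof.* Let $\eta=\gamma/(\rho\sqrt J)\le\gamma$, where $\gamma$ is a small constant chosen last. Until then, $c$ and $C$ do not depend on $\gamma$. Define $G_1$ like $G_0$, with $\lambda_1=(1+\eta)\lambda_0$ in place of $\lambda_0$. Both priors have mass at least $\frac14$ at zero.

Put $h(y)=\Phi(\sqrt y)-\frac12$. Substituting into (2),

$$F_i(y):=\frac{\Pi_i(yn_0)-N/4}{n_0}=-\frac y4+\lambda_i\Big(1-\frac{yn_0}N\Big)h(y)-\frac{N-yn_0}{2n_0}\Phi(-\sqrt{yn_0}).$$

On $[\frac12,3]$, the last term and its first two derivatives are $O(N^2e^{-n_0/4})=O(N^{-2})$. Also $n_0/N\le N^{-1/3}$. Thus $F_i$ differs from $-y/4+\lambda_ih(y)$ by $O(N^{-1/3})$ on this interval, together with two derivatives.

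We have $h'>0$, $h''<0$, and $\lambda_0h'(1)=\frac14$. For small $\gamma$ and large $N$, it follows that $F_i'$ vanishes at some $y_i\in[\frac34,\frac32]$, and that

$$c\le-F_i''\le C,\qquad F_1'-F_0'\ge c\eta\qquad\text{on }[\tfrac12,3].$$

By global concavity, $y_in_0$ is the best size under $G_i$, and $\ell_i(yn_0)\ge cn_0\min\{(y-y_i)^2,1\}$ for all feasible $y$. Since $F_1'(y_0)\ge c\eta$, we have $y_1-y_0\ge c\eta$. Consequently,

$$\ell_0(n)+\ell_1(n)\ge cn_0\eta^2\ \text{ for all }n,\qquad \ell_0(n)\ge cn_0\ \text{ for }n>3n_0.\tag{7}$$

The two priors differ by moving mass $\lambda_0\eta\rho$ from zero to $\pm n_0^{-1/2}$. By (6), $\kappa(3n_0)\le C\eta^2\rho^2=C\gamma^2/J$. The $\chi^2$ divergence of the priors themselves gives

$$\kappa(\infty)\le(\lambda_0\eta\rho)^2\Big(\frac1{\lambda_0\rho}+4\Big)\le\frac{C\gamma^2}{\rho J}.$$

Draw the baselines as in Proposition B.1, and let $S$ be the expected number of tests larger than $3n_0$ under $G_0$. Then

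$$E_0\sum_j\kappa(n_j)\le C\gamma^2\Big(1+\frac S{\rho J}\Big).$$

Fix $\gamma$ small enough that $2C\gamma^2\le1/8$. If $S\le\rho J$, Proposition B.1 and (7) give worst-case cost at least $cJn_0\eta^2=c\gamma^2n_0/\rho^2$. If $S>\rho J$, the same inequality holds for some fixed baselines, and item 2 follows from (7) and Proposition A.1. ∎

**Proposition B.4 (Very small effects).** $R(N,J)\ge c\sqrt{NJ}$.

*Proof.* For $x>0$ and $y\in[0,1]$, let $u_x(y)=(1-y)x(\Phi(x\sqrt y)-\frac12)$. This function is strictly concave in $y$, with an interior maximizer. As $x\to\infty$, $u_x(y)/x$ increases to $(1-y)/2$ for each $y>0$, so the maximizer tends to zero. Fix an absolute constant $x>1$ for which $u_x$ and $u_1$ have different maximizers. We may assume $x\le\sqrt N$.

Let $p=\gamma/\sqrt J$ with $\gamma\le1/4$. Under $G_0$, let $|\Delta|$ equal $1/\sqrt N$ with probability $2p$, $x/\sqrt N$ with probability $p$, and $0$ otherwise. Under $G_1$, exchange the first two probabilities. Then

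$$\Pi_0(yN)=p\sqrt N\,(2u_1+u_x)(y),\qquad \Pi_1(yN)=p\sqrt N\,(u_1+2u_x)(y).$$

A common maximizer would be a zero of both $u_1'$ and $u_x'$, which is impossible. By compactness, $\ell_0+\ell_1\ge cp\sqrt N$. By (6), $J\kappa(N)\le C\gamma^2$, which is at most $1/8$ for small $\gamma$. Apply Proposition B.1. ∎

**Corollary B.5 (Lower bound).** *$R(N,J)\ge cT/(\log N)^{1/4}$. Moreover, $R(N,J)\ge cT$ unless $N^3/(16\log N)^{9/2}<J<N^3$.*

*Proof.* Propositions B.2 and B.4 cover the first and third terms of $T$. The middle term is at most the first when $J\le N^{3/4}$, so assume $J>N^{3/4}$.

Take $\rho=J^{-1/3}$, so that $n_0=N^{2/3}J^{-2/9}$. If $n_0\ge16\log N$, both alternatives of Proposition B.3 give cost at least $cN^{2/3}J^{4/9}$. Otherwise, write the middle term as $n_0^{1/4}\sqrt{NJ}$. The factor $n_0^{1/4}$ is at most $2(\log N)^{1/4}$, and it is at most one when $J\ge N^3$. ∎

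## C Upper Bound Derivations

Let $L$ be the smallest odd integer with $L\ge16\log(NJ)$. Write $x\lesssim y$ when $x\le CL^Cy$. All tests in this section are balanced and roll out their winner.

Call $n$ *safe* if $1\le n\le N/3$ and $n(1+1/L)\ge n^*$. When $n$ is fixed, we write $A,B,g$ for the quantities in (4), and put $t=\Delta\sqrt n$ and $f(t)=t^2\phi(t)$. Thus

$$A=\sqrt n\,E\big[t(\Phi(t)-\tfrac12)\big],\qquad B=\frac{N-n}{2\sqrt n}\,Ef(t).\tag{8}$$

**Proposition C.1 (Safe sizes).** *If $n$ is safe, then $B\le CA$ and $\ell(n)\le CA$.*

*Proof.* Let $\nu=n(1+1/L)$. Then $n^*\le\nu\le2N/3$, so $B(\nu)\le A(\nu)$. Concavity of $\Phi$ on $[0,\infty)$ makes $V(n)/\sqrt n$ nonincreasing, so $A(\nu)\le2^{3/2}A$.

If $t^2\le2L$, then $\phi(t)\le e\,\phi(\Delta\sqrt\nu)$. If $t^2>2L$, then

$$\Delta^2\phi(t)\le e^{-L}|\Delta|\le3e^{-L}\Delta(\Phi(t)-\tfrac12).$$

Hence $Q(n)\le eQ(\nu)+3e^{-L}V(n)$. Using $N\le3(N-\nu)$ and $n\ge1$,

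$$B\le3eB(\nu)+2Ne^{-L}A\le CA.$$

The second claim follows from (5). ∎

Say that a statistic from one campaign *measures $x$ with noise $v$* if its variance is at most $v$ and its mean is within $\sqrt{v/J}$ of $x$. These moments include the randomness of $\Delta$.

**Proposition C.2 (Ordinary tests).** *For $1\le n\le N/3$, a test of size $n$ measures $A$ with noise $\lesssim n(1+A)$, and measures $g$ with noise $\lesssim nA+N^2/n$.*

*Proof.* Let $Y\sim\mathcal N(t,1)$ be $\sqrt n$ times the difference in sample means. Define

$$\tilde A=\sqrt n\Big(\frac{|Y|}2-\frac1\pi\int_0^L\cos(uY)\,du\Big),\qquad \tilde B=\frac{N-n}{2\pi\sqrt n}\int_0^L(1-u^2)\cos(uY)\,du.$$

Given $t$, we have $E\cos(uY)=e^{-u^2/2}\cos(ut)$ and $E|Y|/2=t(\Phi(t)-\frac12)+\phi(t)$. Fourier inversion and $f=\phi+\phi''$ give

$$\phi(t)=\frac1\pi\int_0^\infty e^{-u^2/2}\cos(ut)\,du,\qquad f(t)=\frac1\pi\int_0^\infty(1-u^2)e^{-u^2/2}\cos(ut)\,du.$$

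Truncating either integral at $L$ changes it by at most $e^{-L}\le J^{-1/2}$. By (8), the biases of $\tilde A$ and $\tilde B$ are at most $\sqrt{n/J}$ and $N/\sqrt{nJ}$.

If $|t|>1$, then $t^2\le\sqrt n|t|\le3\sqrt n\,t(\Phi(t)-\frac12)$. Hence $Et^2\le1+3A$, and $E\tilde A^2\lesssim n(1+A)$. Also $|\tilde B|\lesssim N/\sqrt n$. Use $\tilde B-\tilde A$ to measure $g$, noting that $n\le N^2/n$. ∎

**Proposition C.3 (Oversized tests).** *For $1\le n\le N/3$, there is a test of random size $\nu\in[n,N]$, with $E\nu\lesssim n$, that does not depend on $G$. If $n$ is safe, it measures $g$ with noise*

$$\lesssim nA+NA/\sqrt n+N.$$

*Proof.* Let $I$ be the largest nonnegative integer with $2^{-I}N/n\ge L^4$, or $I=0$ if there is none. Put $r_i=2^{i-I}N/n$ for $0\le i\le I$. Then $1\le r_0<2L^4$ and $I\le L$.

Choose level $i$ with probability $p_i\propto2^{-i}$, and run a test of size $\nu=r_in$. Since $2^{-i-1}\le p_i\le2^{-i}$, we have $E\nu\le(I+1)r_0n\lesssim n$. The test supplies $Y_i\sim\mathcal N(t,1/r_i)$, namely $\sqrt n$ times the difference in sample means. When $i\ge1$, the first half of each group supplies $Y_{i-1}$.

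Let $\theta=1/r_I=n/N\le\frac13$, and let $q$ be the $\mathcal N(0,1-\theta)$ density. Define

$$F_{-1}=0,\qquad F_i=f(Y_i)\,\mathbf 1\{|Y_i|>2L/\sqrt{r_i}\}\quad(0\le i<I),\qquad F_I=(q+q'')(Y_I).$$

Gaussian convolution gives $E[F_I\mid t]=(\phi+\phi'')(t)=f(t)$. By telescoping, the observable statistic

$$F=(F_i-F_{i-1})/p_i$$

also has conditional mean $f(t)$. The derivative of $(q+q'')(y)$ with respect to $\theta$ is bounded uniformly over $y\in\mathbb R$ and $\theta\in[0,\frac13]$. Thus $|q+q''-f|\le C\theta$, and every $F_i$ is bounded by an absolute constant.

We claim that, for $0\le i\le I$,

$$r_i\,E\big[(F_i-f(t))^2\mid t\big]\lesssim f(t)+\theta.\tag{9}$$

If $N/n<L^4$, this follows from boundedness. Otherwise, put $d=L/\sqrt{r_i}\le1/L$. The event $|Y_i-t|>d$ has probability at most $2e^{-L^2/2}$. Since $r_i\le N$, it contributes at most $C/N\le C\theta$ to (9). We may therefore assume $|Y_i-t|\le d$.

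If $|t|>L$, both $|F_i|$ and $f(t)$ are at most $CL^2e^{-(L-1)^2/2}$. The contribution is again at most $C/N$.

If $|t|\le L$, then $\phi(y)\le e\,\phi(t)$ whenever $|y-t|\le d$. Since $f'(y)=y(2-y^2)\phi(y)$,

$$|f(Y_i)-f(t)|\lesssim d(|t|+d)\phi(t).$$

There are three cases.

- If $i<I$ and $|Y_i|>2d$, then $|t|\ge d$, so $|F_i-f(t)|\lesssim d|t|\phi(t)$.
- If $i<I$ and $|Y_i|\le2d$, then $|t|\le3d$, so $|F_i-f(t)|=f(t)\le3d|t|\phi(t)$.
- If $i=I$, then $d^2=L^2\theta$, so $|F_I-f(t)|\lesssim d|t|\phi(t)+\theta$.

Squaring and using $r_id^2=L^2$ and $r_I\theta=1$ proves (9).

Now $E[F^2\mid t]=\sum_iE[(F_i-F_{i-1})^2\mid t]/p_i$. Insert $f(t)$ into each difference, and use (9), $1/p_i\le2^{i+1}\le2r_i$, and $f^2\le f$. This gives $E[F^2\mid t]\lesssim f(t)+n/N$.

By (8), the statistic $(N-n)F/(2\sqrt n)$ is unbiased for $B$, with second moment $\lesssim NB/\sqrt n+N$. Subtract the statistic $\tilde A$ of Proposition C.2, computed from the first $n/2$ customers of each group. Finally, $B\le CA$ by Proposition C.1. ∎

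**Proposition C.4 (Upper bound).** *There is a policy, depending only on $N$ and $J$, whose worst-case cost is $\lesssim T$. It uses only differences in test-stage means.*

*Proof.* Choose $\Lambda=CL^C$ large enough that the noise levels in Propositions C.2 and C.3 are bounded by

$$v_1(A)=\Lambda n(1+A),\qquad v_2(A)=\Lambda\big(nA+NA/\sqrt n+N\big),\qquad v_3(A)=\Lambda\big(nA+N^2/n\big).$$

These apply, respectively, to measuring $A$, measuring $g$ with oversized tests, and measuring $g$ with ordinary tests.

*Batches.* A $k$-batch uses $Lk$ new campaigns. It averages a statistic within each of $L$ groups of $k$ campaigns and reports the median of the averages. Say that it *fails* if its error exceeds $3\sqrt{v/k}$, where $v$ is the noise level.

A completed batch has $k\le J$, so the bias is at most $\sqrt{v/k}$. By Chebyshev's inequality, each average has error above $3\sqrt{v/k}$ with probability at most $\frac14$. By Hoeffding's inequality, the batch fails with probability at most $e^{-L/8}$.

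*Queries.* Call the horizon *long* if $(NJ)^{2/3}>N/3$. A query at size $n$ has three steps.

1. Measure $A$ with $k$-batches of ordinary tests, for $k=1,2,4,\dots$. Stop at the first estimate $\hat A>0$ with $3\sqrt{v_1(\hat A)/k}\le\hat A/2$.
2. If the horizon is long, measure $g$ with one $k$-batch of oversized tests, where $k=\lceil T/\hat A\rceil$. If $|\hat g|>3\sqrt{v_2(2\hat A)/k}$, return the sign of $\hat g$.
3. Measure $g$ with $k$-batches of ordinary tests, for $k=1,2,4,\dots$. Return the sign of the first estimate with $|\hat g|>3\sqrt{v_3(2\hat A)/k}$.

*The policy.* First query $\bar n=\min\{N/3,(NJ)^{2/3}\}\le T$. If the sign is positive, use $\bar n$ in all remaining campaigns.

Otherwise, repeatedly replace $n$ by $\max\{1,n/(1+1/L)\}$ and query it, until a positive sign is returned. Then perform $L$ bisection queries on the interval between the last two sizes. Use the upper endpoint of the final interval in all remaining campaigns. The procedure stops wherever it is after campaign $J$.

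*Correctness.* Suppose no batch has failed so far. In Step 1, put $w(x)=3\sqrt{v_1(x)/k}$. This function is increasing, while $w(x)/x$ is decreasing. At the stopping batch, $|\hat A-A|\le w(A)$ and $w(\hat A)\le\hat A/2$. If $A\ge\hat A$, then $w(A)\le A/2$. If $A\le\hat A$, then $w(A)\le\hat A/2$. In either case,

$$A/2\le\hat A\le2A.$$

The thresholds in Steps 2 and 3 therefore bound the estimation errors, provided $n$ is safe whenever Step 2 is used. Under that proviso, every returned sign is correct.

If $\bar n<n^*$, the horizon is not long and Step 2 is never used. The policy then uses only size $\bar n$. By Proposition A.2, this costs at most $JN/\sqrt{\bar n}=\bar n\le T$.

If $\bar n\ge n^*$, induction shows that every queried size is safe. Since $n^*>1$, there are at most $L^2+L$ queries. The final interval contains $n^*$ and has length at most $N2^{-L}$. By item 2 of Proposition A.2, all campaigns after the search together cost at most $JN2^{-L}\le1$.

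At most $J$ batches are completed, so a failure occurs with probability at most $Je^{-L/8}$. Since $\ell\le N$, campaigns after the first failure contribute at most $NJ^2e^{-L/8}\le1$ to the expected cost. It remains to show that one safe query costs $\lesssim T$, counting campaigns through the first failed batch, if any.

*Cost of Step 1.* If $w(A)\le A/4$ and the batch succeeds, then $\hat A\ge3A/4$ and $w(\hat A)/\hat A\le1/3$, so the step stops. Since $A\le n$, the step uses $\lesssim n/A+n/A^2$ campaigns. It also uses at most $J$, and each loses at most $CA$. Its cost is therefore

$$\lesssim n+\min\{JA,\,n/A\}\le n+\sqrt{nJ}\lesssim T.$$

*Cost of Step 2.* By Propositions A.2, C.1 and C.3, an oversized test has expected loss at most $\ell(n)+A\,E\nu/n\lesssim A$. The step costs $\lesssim A\lceil T/\hat A\rceil\lesssim T$.

*Cost of Step 3.* If $g=0$, this step costs nothing. Otherwise, it stops once its threshold is below $|g|/2$, and so uses $\lesssim1+(nA+N^2/n)/g^2$ campaigns. Each loses at most $\min\{CA,g^2/A\}$. Its cost is therefore

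$$\lesssim n+D,\qquad\text{where }D=\frac{N^2}{nA}.\tag{10}$$

Suppose first that the horizon is not long. The cost is also at most $CJA$, and

$$\min\{D,JA\}\le D^{1/3}(JA)^{2/3}=(NJ)^{2/3}(A/n)^{1/3}\le T.$$

Now suppose the horizon is long. Step 3 is reached only if Step 2 was inconclusive, in which case $g^2\lesssim v_2(A)A/T$. By (5), the cost of Step 3 is at most

$$\frac{Jg^2}A\lesssim\frac{JnA}T+\frac{JNA}{T\sqrt n}+\frac{JN}T.\tag{11}$$

We take the smaller of (10) and (11), comparing $D$ with each term of (11) in turn. The third term is at most $T$, because $T^2\ge NJ$. For the first, $T^3\ge N^2J$ gives

$$\min\Big\{D,\frac{JnA}T\Big\}\le\sqrt{\frac{N^2J}T}\le T.$$

For the second, $A\le n$ and $T^9\ge N^6J^4$ give

$$\min\Big\{D,\frac{JNA}{T\sqrt n}\Big\}\le D^{1/5}\Big(\frac{JNA}{T\sqrt n}\Big)^{4/5}=N^{6/5}\Big(\frac JT\Big)^{4/5}\Big(\frac An\Big)^{3/5}\le T.$$

Every query thus costs $\lesssim T$. Summing over at most $L^2+L$ queries and applying Proposition A.1 completes the proof. ∎

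**Corollary C.5 (Number of campaigns).** *If $R(N,J)/J\le\sqrt N$, then $J\ge c\sqrt N$. Conversely, there is an absolute constant $C'$ such that $J\ge\sqrt N(\log N)^{C'}$ implies $R(N,J)/J\le\sqrt N$.*

*Proof.* The first claim follows from Proposition B.2. For the second, write $J=x\sqrt N$ with $x\ge1$. Each term of $T/J$ is at most $\sqrt{N/x}$. Proposition C.4 then gives

$$R(N,J)/J\le C\sqrt N\,x^{-1/2}\log^C(xN^{3/2}),$$

which is at most $\sqrt N$ for all $x\ge(\log N)^{C'}$ when $C'$ is large enough. ∎
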